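# A Short Proof of the General Theory of Concave Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Zhang showed that the global minimizer of least squares with a subadditive penalty is accurate and sparse. Under further conditions, they identified it with the unique sparse local solution and with the oracle estimator. We give a short, self-contained proof of this result for the same penalties and with the same or better constants. The proof rests on the fact that every such penalty dominates the hard-thresholding penalty with the same threshold level. This fact gives null consistency by taking one expectation, and sparsity by summing one scalar inequality. The shifting inequality, the random matrix estimate and the fixed point theorem of the original proof are not needed. One condition on the design and one of the two terms in the sparsity bound also disappear.

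## 1 Introduction

Consider the linear model
$$y=X\beta+\varepsilon,$$
where $X=(x_1,\dots,x_p)$ is a deterministic $n\times p$ matrix and $p$ may exceed $n$. We divide $y$, $X$ and $\varepsilon$ by $\sqrt n$ once and for all, so that the usual column normalization reads $\|x_j\|_2=1$. The estimator of interest is any global minimizer $\hat\beta$ of
$$L(b)=\tfrac12\|y-Xb\|_2^2+R(b),\qquad R(b)=\sum_{j=1}^p\rho(b_j).\tag{1}$$

The main result of Zhang and Zhang [14] describes $\hat\beta$ in four steps, cited here with the numbering of the arXiv version.

- Sub-Gaussian noise satisfies a null consistency condition (their Proposition 3).
- Null consistency gives estimation and prediction bounds (their Theorem 1).
- It also makes $\hat\beta$ sparse (their Theorem 2).
- Sparsity identifies $\hat\beta$ with the unique sparse local solution and with an oracle solution (their Theorem 6 and Corollary 3).

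We prove all four steps without using any result from the literature. The complements in [14] that are specific to the $\ell_0$ penalty or concern approximate solutions (their Theorems 3–5 and 7) are not treated.

## 2 Survey of Related Results

### 2.1 Terminology

Let $S=\operatorname{supp}(\beta)$, $s=|S|$ and $\hat S=\operatorname{supp}(\hat\beta)$. The error and the residual are
$$h=\hat\beta-\beta,\qquad r=y-X\hat\beta=\varepsilon-Xh.$$
We write $e_j$ for the coordinate vectors and $P_A$ for the orthogonal projection onto the span of $X_A=(x_j,\ j\in A)$. The sparse eigenvalues $\kappa_-(m)$ and $\kappa_+(m)$ are the minimum and maximum of $\|Xu\|_2^2$ over unit vectors with $\|u\|_0\le m$. Column normalization gives $\kappa_+(m)\ge1$ for $m\ge 1$.

When $\Sigma=X_S^\top X_S$ is invertible, the oracle least squares estimator $\hat\beta^o$ is given by $\hat\beta^o_S=\Sigma^{-1}X_S^\top y$ and $\hat\beta^o_{S^c}=0$. Its residual is $r^o=(I-P_S)\varepsilon$.

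### 2.2 Previous Results

Much of the work after [14] concerns local solutions. It addresses their uniqueness [5], their error bounds [4, 6], and the computation of the oracle solution [3]. Its regularity conditions exclude some of the penalties allowed in [14], such as $\ell_0$ and the bridge. Pan and Zhang [7] study global solutions and extend the two-term sparsity bound of [14]. Their own criterion for null consistency needs a penalty level of order $\sigma$, rather than $\sigma\sqrt{(\ln p)/n}$. We know of no simpler published proof of the four steps in their original generality.

The closest ideas come from work on the hard-thresholding penalty, which is familiar from wavelet estimation [1]. Zheng, Fan and Lv [15] noted that it has the same coordinatewise minimizers as the $\ell_0$ penalty. Soubies, Blanc-Féraud and Aubert [11] showed that it is an exact relaxation of $\ell_0$ penalized least squares. She [9, 10] used it as a common lower bound for general penalties and obtained prediction bounds, with unspecified constants, that need no incoherence condition.

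The reduction to $\ell_0$ in Proposition 1 below is therefore due in substance to these authors. We apply it to null consistency at the exact threshold level, and prove it by random rounding in the manner of Maurey [8].

Bounding the number of selected variables through $\kappa_+(m)$ is standard for the Lasso [2, 13]. We have not seen the inequality (13), which extends this argument directly to all subadditive penalties. The invertibility factors come from [12, 14].

## 3 High-Level Description of the Proof

A penalty with threshold level $\lambda$ satisfies $2\rho(t)\ge\lambda^2-(\lambda-|t|)_+^2$. We use this bound twice.

First, round a coefficient $t\in(0,\lambda)$ to $0$ or $\lambda$ at random, preserving its mean. The added variance plus $\lambda^2$ times the probability of a nonzero value is exactly $\lambda^2-(\lambda-t)^2$. Null consistency for any penalty thus follows from null consistency for $\ell_0$, which is a union bound.

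Second, a selected coefficient of size $t$ must have correlation at least $\lambda-t$ with the residual, since otherwise deleting it would lower $L$. Its squared correlation and twice its penalty then add up to at least $\lambda^2$, whatever the value of $t$. Small and large coefficients can therefore be counted together.

| Step | Argument in [14] | Argument here |
|---|---|---|
| Null consistency | Structure of capped-$\ell_1$ minimizers, the shifting inequality, and a condition on $X_B^\top P_AX_B$ verified by a Gaussian matrix bound | One expectation, valid for every $X$ |
| Error bounds | A gradient bound, a cone bound and a spline envelope of $\rho$ | The same two bounds, with one line replacing the envelope |
| Sparsity | Derivatives of $\rho$, a cutoff and two separate counts | One inequality, summed once |
| Oracle solution | A perturbation theorem and Brouwer's theorem | The unperturbed case and minimization over a box |

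The proofs of Theorem 1 and Theorem 3(i) condense arguments of [14], and we claim no new idea for them.

## 4 Technical Statements of the Results

### 4.1 Assumptions and Definitions

As in [14], the penalty $\rho$ is even, vanishes at $0$, and is nondecreasing and subadditive on $[0,\infty)$. Consequently $R(u+v)\le R(u)+R(v)$ for all $u,v$. The threshold level, denoted by $\lambda^*$ in [14], is
$$\lambda=\inf_{t>0}\{t/2+\rho(t)/t\}.\tag{2}$$
We assume $\lambda>0$, which excludes only $\rho\equiv0$.

For $0<\eta\le1$, the *$\eta$ null consistency* condition says that $b=0$ minimizes (1) when $y$ is replaced by $\varepsilon/\eta$. Expanding the square at $b=\pm u$ gives the equivalent form
$$|\varepsilon^\top Xu|\le\eta\left\{\tfrac12\|Xu\|_2^2+R(u)\right\}\qquad\text{for all }u\in\mathbb R^p.\tag{3}$$

**Proposition 1.** *If $\|P_A\varepsilon\|_2\le\eta\lambda\sqrt{|A|}$ for all $A\subseteq\{1,\dots,p\}$, then (3) holds. In particular, suppose that for all $A$ and $t\ge0$,*
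$$P\left\{\|P_A\varepsilon\|_2>\sigma(1+t)\sqrt{|A|/n}\right\}\le e^{-|A|t^2/2}.\tag{4}$$
*If $0<\delta\le1$ and $\lambda\ge(\sigma/\eta)n^{-1/2}\{1+\sqrt{2\ln(2p/\delta)}\}$, then (3) holds with probability at least $2-e^{\delta/2}$.*

**Remark 1.** Condition (4) is part of the sub-Gaussian assumption of [14]. Their Proposition 3 also requires $\rho(t)\ge\min(\lambda^2/2,\lambda|t|)$, an eigenvalue bound $\zeta_0$ on the design, and a factor $1+\zeta_0$ in the lower bound for $\lambda$. It gives a smaller probability. Proposition 1 needs none of these three requirements, so there is no design condition left to verify.

For $0<\eta<1$, put $\xi=(1+\eta)/(1-\eta)$. We take $s\ge1$, since for $s=0$ inequality (12) below gives $\hat\beta=0$. Define
$$\mathrm{RIF}_q=\inf\left\{\frac{s^{1/q}\|X^\top Xu\|_\infty}{\|u\|_q}:\ R(u_{S^c})<\xi R(u_S)\right\},\qquad a_1=\frac{1+\eta}{\mathrm{RIF}_1},$$
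with $1/0=\infty$, and
$$D=\sup\{R(v):\ \|v\|_0\le s,\ \|v\|_1\le a_1\lambda s\}.$$
This is the quantity $\Delta(a_1\lambda^*,|S|;\lambda)$ of [14]. Requiring $\|v\|_0=s$, as is done there, does not change the supremum, because splitting an entry into two halves cannot decrease $R$.

### 4.2 Properties of the Global Solution

**Theorem 1.** *Suppose (3) holds with $0<\eta<1$. Then, for all $q\ge1$,*
$$\|h\|_q\le\frac{(1+\eta)\lambda s^{1/q}}{\mathrm{RIF}_q},\qquad \|Xh\|_2^2+2R(h_{S^c})\le2\xi D.\tag{5}$$
*Moreover, $D\le s\min\{\sup_t\rho(t),\ (a_1\vee2)\lambda^2\}$.*

This contains Theorem 1 and Corollary 1 of [14].

**Theorem 2.** *Suppose (3) holds with $0<\eta<1$. If an integer $m\ge1$ satisfies*
$$\sqrt{2\xi\kappa_+(m)D/m}+\|X^\top\varepsilon\|_\infty<\lambda,\tag{6}$$
*then $|\hat S\setminus S|<m$. A sufficient condition for (6) is $2\xi\kappa_+(m)D<(1-\eta)^2\lambda^2m$.*

Theorem 2 involves no derivative of $\rho$ and no cutoff. It yields Theorem 2 of [14] as follows.

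**Corollary 1.** *Suppose (3) holds with $0<\eta<1$. Let $t_0>0$, let $\rho$ have one-sided derivatives on $(0,t_0)$, and put $d=\inf_{0<t<t_0}\dot\rho(t-)$. If an integer $m_0\ge1$ satisfies $\sqrt{2\xi\kappa_+(m_0)D/m_0}+\|X^\top\varepsilon\|_\infty<d$, then*
$$|\hat S\setminus S|<m_0+\lfloor\xi D/\rho(t_0)\rfloor.$$
*For any penalty with $\rho(0+)>0$, condition (3) alone gives $|\hat S\setminus S|\le\lfloor\xi D/\rho(0+)\rfloor$.*

**Remark 2.** The last assertion is the case $t_0=m_0=0$ of [14]. It is printed there with a strict inequality, but equality can occur. Take the $\ell_0$ penalty, $x_1=x_2$, $\varepsilon=0$, $\beta=2\lambda e_1$, $\hat\beta=2\lambda e_2$ and $\eta<1/3$.

**Remark 3.** For the minimax concave penalty with $\gamma\ge1$, we have $\sup\rho=\gamma\lambda^2/2$. For integer $\alpha s$, Theorem 2 gives $|\hat S\setminus S|<\alpha s$ when $\xi\gamma\kappa_+(\alpha s)<\alpha(1-\eta)^2$. The corresponding example in [14] has $(2/3-\eta)^2$ in the condition and $(\alpha+9/4)s$ in the conclusion.

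### 4.3 Local Solutions and the Oracle Property

In this subsection $\rho$ has finite one-sided derivatives at every $t\neq0$, and a right derivative $\dot\rho(0+)\le\infty$. Let $\partial\rho(t)$ be the closed interval of real numbers between the two one-sided derivatives, and let $\dot\rho(t)$ denote an element of it. A vector $b$ is a *local solution* if
$$x_j^\top(y-Xb)\in\partial\rho(b_j)\qquad\text{for all }j.\tag{7}$$
One-sided differentiation along each coordinate shows that every global minimizer is a local solution.

For $\kappa\ge0$, the condition written $\theta(b,\kappa)=0$ in [14] is
$$(g'-g)(t-b_j)\ge-\kappa(t-b_j)^2\quad\text{for all }j,\ t\in\mathbb R,\ g\in\partial\rho(b_j),\ g'\in\partial\rho(t).\tag{8}$$

**Theorem 3.** *(i) Let $b$ be a local solution satisfying (8) with $\kappa<\kappa_-(k)$. Then every local solution $b'$ with $\|b'-b\|_0\le k$ equals $b$.*

*In particular, suppose $\operatorname{supp}(b)\subseteq S$ and $k=s+m$, where $m$ is a bound on $|\hat S\setminus S|$ supplied by Theorem 2 or Corollary 1. Then $b$ is the unique global minimizer. It is also the only local solution with at most $m$ nonzero coordinates outside $S$.*

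*(ii) Suppose $\|X^\top r^o\|_\infty\le\dot\rho(0+)$. Then $\hat\beta^o$ satisfies (7) outside $S$, and its discrepancy in (7) on $S$ is the vector $\dot\rho(\hat\beta^o_S)$. If this vector is zero, $\hat\beta^o$ is a local solution.*

*(iii) Let $\theta_1,\theta_2\ge0$ and $B=\{b:\ b_{S^c}=0,\ \|b-\hat\beta^o\|_\infty\le\theta_1\lambda\}$. Suppose $\rho$ is differentiable on $[\hat\beta^o_j-\theta_1\lambda,\hat\beta^o_j+\theta_1\lambda]$ for each $j\in S$, and that for all $b\in B$,*
$$\|\Sigma^{-1}\dot\rho(b_S)\|_\infty\le\theta_1\lambda,\qquad\|X_{S^c}^\top X_S\Sigma^{-1}\dot\rho(b_S)\|_\infty\le\theta_2\lambda.\tag{9}$$
*Suppose also that*
$$\operatorname{sgn}(\hat\beta^o)=\operatorname{sgn}(\beta),\qquad\min_{j\in S}|\hat\beta_j^o|>\theta_1\lambda,\qquad\|X^\top r^o\|_\infty\le(1-\theta_2)\lambda.$$
*Then $B$ contains a local solution with the same signs as $\beta$.*

**Remark 4.** In [14], $\theta_1$ and then $\theta_2$ are chosen as small as (9) permits. The infimum defining $\theta_1$ is attained because the boxes $B$ are nested. Applying (i) to the solutions in (ii) and (iii) therefore gives their Theorem 6 and Corollary 3.

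If $\kappa$ is at least the maximum concavity of $\rho$, then (8) holds at every $b$. Part (i) with $b=\hat\beta$ then gives their uniqueness of sparse local solutions, with no condition on the signal strength.

**Remark 5.** The existence of $\hat\beta$ is presupposed in [14]. It is automatic when $\rho$ is lower semicontinuous, as it is in this subsection. Choose a minimizing sequence whose coordinates tend to $\pm\infty$ on a set $I$ and converge elsewhere. The vectors $X_Ib_I$ are bounded, so a subsequence converges to some $X_Iw$. Since $\rho$ is monotone, the vector formed by $w$ and the finite limits is a minimizer.

## 5 Technical Proofs

We begin with the lower bound described in Section 3.

**Lemma 1.** *For all real $t$,*
$$2\rho(t)\ge\lambda^2-(\lambda-|t|)_+^2.\tag{10}$$

*Proof.* By (2), $2\rho(t)\ge2\lambda|t|-t^2$. This is (10) for $|t|\le\lambda$. For $|t|>\lambda$, use $2\rho(t)\ge2\rho(\lambda)\ge\lambda^2$. ∎

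### 5.1 Proof of Proposition 1

Put $z=\varepsilon/\eta$. For any $v$ with support $A$,
$$\|z\|_2^2\le\|z-Xv\|_2^2+\|P_Az\|_2^2\le\|z-Xv\|_2^2+\lambda^2\|v\|_0.$$

Fix $u\in\mathbb R^p$ and let $t_j=\min(|u_j|,\lambda)$. Choose $v$ at random with independent coordinates. If $|u_j|\ge\lambda$, set $v_j=u_j$. Otherwise set $v_j=\lambda\operatorname{sgn}(u_j)$ with probability $t_j/\lambda$, and $v_j=0$ with the remaining probability. In both cases
$$Ev_j=u_j,\qquad\operatorname{Var}(v_j)=t_j(\lambda-t_j),\qquad P(v_j\ne0)=t_j/\lambda.$$
Take expectations over $v$ in the first display. Independence, $\|x_j\|_2=1$ and (10) give
$$\|z\|_2^2\le\|z-Xu\|_2^2+\sum_j\{t_j(\lambda-t_j)+\lambda t_j\}\le\|z-Xu\|_2^2+2R(u).$$
This is null consistency.

By (4) with $t=\sqrt{2\ln(2p/\delta)}$, the hypothesis on the projections fails with probability at most $\sum_{k\ge1}\binom pk(\delta/2p)^k\le e^{\delta/2}-1$. ∎

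### 5.2 Proof of Theorem 1

For $t>0$, the inequality $L(\hat\beta)\le L(\hat\beta\pm te_j)$ and subadditivity give $|x_j^\top r|\le t/2+\rho(t)/t$. Condition (3) at $u=te_j$ gives the same bound for $|x_j^\top\varepsilon|/\eta$. Since $Xh=\varepsilon-r$, it follows that
$$\|X^\top r\|_\infty\le\lambda,\qquad\|X^\top\varepsilon\|_\infty\le\eta\lambda,\qquad\|X^\top Xh\|_\infty\le(1+\eta)\lambda.\tag{11}$$

Let $Q=\frac12\|Xh\|_2^2+R(h_{S^c})$. From $L(\hat\beta)\le L(\beta)$, the bound $R(\beta_S)\le R(\hat\beta_S)+R(h_S)$, and (3), we get
$$Q-R(h_S)\le\varepsilon^\top Xh\le\eta\{Q+R(h_S)\},\qquad\text{so that}\qquad Q\le\xi R(h_S).\tag{12}$$

We may assume $h\ne0$. Then $R(h_S)>0$ by (10) and (12), and $R(h_{S^c})<\xi R(h_S)$. Indeed, $R(h_{S^c})<Q$ if $Xh\ne0$, while $Q\le R(h_S)$ if $Xh=0$. The definition of $\mathrm{RIF}_q$ and (11) now give the first bound in (5). Its case $q=1$ gives $R(h_S)\le D$, and the second bound follows from (12).

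Clearly $D\le s\sup\rho$. For $x>0$ and $w=\rho(x)/x$, subadditivity gives $\rho(t)\le\lceil|t|/x\rceil\rho(x)\le(|t|+x)w$. Both $\lambda$ and $w$ are at most $w+x/2$, so
$$D/s\le a_1\lambda\cdot w+2w\cdot(x/2)\le(a_1\vee2)(w+x/2)^2.$$
Taking the infimum over $x$ completes the proof. ∎

### 5.3 Proof of Theorem 2

Let $j\in\hat S$ and $t=|\hat\beta_j|$. Setting $\hat\beta_j$ to zero cannot decrease $L$, so
$$t|x_j^\top r|+t^2/2\ge\rho(t)\ge\lambda t-t^2/2.$$
Hence $|x_j^\top r|\ge(\lambda-t)_+$, and (10) gives
$$\lambda^2\le(x_j^\top r)^2+2\rho(\hat\beta_j)\qquad\text{for all }j\in\hat S.\tag{13}$$

Suppose $\hat S\setminus S$ contains a set $A$ of size $m$. Sum (13) over $A$ and substitute $r=\varepsilon-Xh$. The triangle inequality in $\mathbb R^{m+1}$ gives
$$\begin{aligned}
\lambda\sqrt m&\le\|X_A^\top\varepsilon\|_2+\left\{\|X_A^\top Xh\|_2^2+2R(h_{S^c})\right\}^{1/2}\\
&\le\sqrt m\,\|X^\top\varepsilon\|_\infty+\sqrt{2\xi\kappa_+(m)D}.
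\end{aligned}$$
The second line uses $\|X_A^\top Xh\|_2^2\le\kappa_+(m)\|Xh\|_2^2$, $\kappa_+(m)\ge1$ and (5). This contradicts (6). The sufficient condition for (6) follows from (11). ∎

### 5.4 Proof of Corollary 1

If $d\le\lambda$, Theorem 2 gives $|\hat S\setminus S|<m_0$.

If $d>\lambda$, no coordinate satisfies $0<|\hat\beta_j|<t_0$. Shrinking such a coordinate slightly would decrease $L$, because $|x_j^\top r|\le\lambda<d$ by (11). Hence $\rho(t_0)|\hat S\setminus S|\le R(h_{S^c})\le\xi D$.

The last inequality always holds with $\rho(0+)$ in place of $\rho(t_0)$, which gives the final assertion. ∎

### 5.5 Proof of Theorem 3

(i) Put $v=b'-b$, $g=X^\top(y-Xb)$ and $g'=X^\top(y-Xb')$. By (7) and (8),
$$\kappa_-(k)\|v\|_2^2\le\|Xv\|_2^2=-v^\top(g'-g)\le\kappa\|v\|_2^2,$$
so $v=0$. In the particular case, every global minimizer is a local solution with $\|\hat\beta-b\|_0\le s+m$, and therefore equals $b$.

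(ii) This follows from $X_S^\top r^o=0$ and $\partial\rho(0)=\{g:|g|\le\dot\rho(0+)\}$.

(iii) Let $b$ minimize $L$ over the compact convex set $B$. The gradient of $L$ at $b$ in the coordinates $S$ is
$$w=\Sigma(b_S-\hat\beta^o_S)+\dot\rho(b_S).$$
By (9), the point $b_S-\Sigma^{-1}w=\hat\beta^o_S-\Sigma^{-1}\dot\rho(b_S)$, extended by zeros, lies in $B$. The derivative of $L$ from $b$ towards this point is $-w^\top\Sigma^{-1}w$, and it must be nonnegative. Thus $w=0$, and
$$y-Xb=r^o+X_S\Sigma^{-1}\dot\rho(b_S).$$
Consequently $X_S^\top(y-Xb)=\dot\rho(b_S)$. By (9) and (2),
$$\|X_{S^c}^\top(y-Xb)\|_\infty\le(1-\theta_2)\lambda+\theta_2\lambda=\lambda\le\dot\rho(0+).$$
So $b$ is a local solution. Finally, every point of $B$ has the signs of $\hat\beta^o$, which are those of $\beta$. ∎
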